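\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Elementary Derivation of the Zero-Temperature Replica Zeros\\
of the Width-2 $\pm J$ Ladder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moment $[Z^n]$ of the symmetric $\pm J$ Ising model is considered in the
limit $\beta\to\infty$ with $y=\beta n$ fixed. Obuchi, Kabashima and Nishimori
showed that, for an open ladder of width 2, all its zeros satisfy
$\im y=\pi/2$ modulo $\pi$ and $\re y\le\log2\sqrt2$. We give a short proof.
Inspection of the last plaquette yields a linear recursion whose solution is a
difference of two terms, and off these half-lines the first term has the larger
modulus. We also derive their recursion for Cayley trees with random $\pm1$
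boundary fields without replicas or analytic continuation. For coordination
number 3 it gives the same zeros as a ladder, which proves what they observed
numerically for this tree.
\end{abstract}

\section{Introduction}

The replica method obtains the free energy of a spin glass from the moments
$[Z^n]$ of the partition function, where $[\cdots]$ is the average over the
disorder \cite{SK}. It involves a continuation from integer $n$ to $n=0$, and
so it matters whether $N^{-1}\log[Z^n]$ stays analytic in $n$ as the number of
spins $N$ grows \cite{HP}. In the manner of Yang and Lee \cite{YL}, this can be
studied through the complex zeros of $[Z^n]$, called replica zeros (RZs). Ogure
and Kabashima did so for random energy models \cite{OK}.

Obuchi, Kabashima and Nishimori (OKN) \cite{OKN} examined $\pm J$ models on
ladders and Cayley trees (CTs), with independent couplings that take the values
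$\pm1$ with equal probability. Their object is
\begin{equation}
\Xi(y)=\lim_{\beta\to\infty}[Z^{y/\beta}],\qquad y\in\mC .
\label{eq:Xi}
\end{equation}
Besides numerical findings, their paper contains two principal exact results.
One is the following theorem, proved in their Appendix B (see also
\cite{Thesis}).
\begin{quote}
\textbf{(A)} \emph{For the open width-2 ladder with any number $L$ of
plaquettes, every zero of $\Xi(y)$ satisfies $\im y\equiv\pi/2\pmod\pi$ and
$\re y\le\log2\sqrt2$. In the variable $x=e^y$ there are
$2\lfloor(L+1)/2\rfloor$ zeros. The function
$g(y)=\lim_{N\to\infty}N^{-1}\log\Xi(y)$ is analytic on the real axis.}
\end{quote}
The other, which they name as their main result, is a scheme for trees.
\begin{quote}
\textbf{(B)} \emph{For the CT of coordination number $c=3$ with independent
unbiased fields $\pm1$ on the boundary, $\Xi(y)$ is given for complex $y$ by the
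recursion \eqref{eq:p}--\eqref{eq:origin} below.}
\end{quote}
Their derivations start from the Bethe--Peierls equations of $n$ replicas and
continue these to complex $n$. For (A) they go on to solve a nonlinear recursion
and to match two separate counts of roots.

Here we prove both statements directly from the ground states, using no earlier
result. A few more lines then establish a fact that OKN saw in their plots.
\begin{quote}
\textbf{(C)} \emph{The tree in {\rm(B)} with $m$ boundary spins has exactly the
same RZs as the open width-2 ladder with $m$ rungs.}
\end{quote}
The closest other work is Hida's calculation of the mean ground-state energy of
the ladder from its frustrated plaquettes \cite{Hida}, and Steel's enumeration of
bicoloured binary trees \cite{Steel}, which determines the energy distribution
behind (C) in a different language.

The recursions are derived in sec.~2, and the zeros are located in sec.~3. A
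reader who wants only the location of the ladder zeros needs secs.~2.1, 2.2 and
3.1. Section 4 compares the argument with earlier ones, and sec.~5 is a summary.
The appendices count the zeros and extend (B) to other trees.

\section{Formulation}

We first express $\Xi$ through the number of unsatisfied terms in a ground
state. We then follow this number as the lattice grows.

\subsection{The moment at zero temperature}

The Hamiltonian is a sum of $M$ terms in Ising spins $S_i=\pm1$. Each bond
contributes $-J_{ij}S_iS_j$, and each boundary spin of a tree contributes
$-h_iS_i$. All the $J_{ij}$ and $h_i$ are independent unbiased signs. A term is
\emph{satisfied} if its value is $-1$. Let $D$ be the least number of unsatisfied
terms over all spin configurations, so that the ground-state energy is
$E_{\rm g}=-M+2D$.

Since $1\le Ze^{\beta E_{\rm g}}\le2^N$, we have $Z^{y/\beta}\to e^{-yE_{\rm g}}$
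for each of the finitely many samples. Therefore
\begin{equation}
\Xi(y)=[e^{-yE_{\rm g}}]=e^{My}\,[t^D],\qquad t=e^{-2y},
\label{eq:poly}
\end{equation}
and the RZs are determined by the roots of the polynomial $[t^D]$.

\subsection{Recursion for the width-2 ladder}

The ladder has $m$ rungs and no fields, and consecutive rungs are joined by two
leg bonds. Thus $N=2m$, $M=3m-2$, and there are $L=m-1$ plaquettes. (This $L$ is
the index of $\Xi_L$ in \cite{OKN}, where $\Xi_0=e^y$ is the moment of one rung.)
Write $D_m$ for the value of $D$ on the ladder formed by the first $m$ rungs,
with $D_0=D_1=0$.

A plaquette is \emph{frustrated} if the product of its four couplings is $-1$.
Multiplying its four terms shows that, in any spin configuration, it has an odd
number of unsatisfied bonds if it is frustrated and an even number otherwise.
Note also that the spins of an added rung can always be chosen to satisfy the two
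leg bonds that attach it. For $m\ge2$ there are two cases.

\begin{enumerate}
\item[(i)] \emph{The last plaquette is unfrustrated. Then $D_m=D_{m-1}$.}

Clearly $D_m\ge D_{m-1}$. Take a ground state of the ladder with $m-1$ rungs. We
may assume that its last rung is satisfied, because otherwise flipping one spin
of that rung repairs it and spoils at most one other bond. Add rung $m$ with both
leg bonds satisfied. By parity, rung $m$ is satisfied too.

\item[(ii)] \emph{The last plaquette is frustrated. Then $D_m=D_{m-2}+1$.}

This plaquette always has an unsatisfied bond, and it shares no bond with the
ladder of $m-2$ rungs. Hence $D_m\ge D_{m-2}+1$. Take a ground state of that
ladder and add rungs $m-1$ and $m$ with all new leg bonds satisfied. By parity,
exactly one of these two rungs is unsatisfied.
\end{enumerate}

Whatever the other couplings are, the coupling on rung $m$ selects each case with
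probability $1/2$, and it does not enter $D_{m-1}$ or $D_{m-2}$. The polynomials
$F_m=[t^{D_m}]$ therefore obey
\begin{equation}
F_m=\tfrac12F_{m-1}+\tfrac t2F_{m-2},\qquad F_0=F_1=1 .
\label{eq:rec}
\end{equation}

\subsection{Recursion for Cayley trees}

We take $c=3$; other trees are treated in Appendix B. A \emph{branch} of
generation $0$ is one boundary spin with its field, and this spin is its root. A
branch of generation $g+1$ consists of a new root bonded to the roots of two
independent branches of generation $g$. The CT with $L\ge1$ generations consists
of an origin bonded to the roots of three independent branches of generation
$L-1$.

Call a branch \emph{free} if its root takes both values among its ground states,
and \emph{pinned} if the root takes only one value $\sigma$. Attach the branch to
a spin $S$ by a coupling $J$, and minimize over the branch with $S$ fixed. A free
branch can satisfy the new bond at no cost for either value of $S$. A pinned
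branch \emph{demands} $S=J\sigma$: this value costs nothing, and the other costs
exactly one more unsatisfied term. Indeed, one must then leave the ground states
or violate the new bond, and the latter suffices.

Suppose that, of the branches attached to a new root, $i$ demand $+1$ and $j$
demand $-1$. The two values of the root then cost $j$ and $i$, so
\begin{equation}
D=\sum_{\rm branches}D_{\rm branch}+\min(i,j),
\qquad\text{and the result is free iff } i=j .
\label{eq:rule}
\end{equation}

Let $a_g$ and $b_g$ be the contributions of the free and the pinned samples to
$[t^D]$ for a branch of generation $g$. Thus $a_0=0$ and $b_0=1$. The branches
are independent, and the new couplings give the demands independent unbiased
signs. Each branch therefore carries the weight $a_g$ for no demand and $b_g/2$
for each of the two demands. For two branches, \eqref{eq:rule} gives
\begin{equation}
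a_{g+1}=a_g^2+\tfrac t2b_g^2,\qquad b_{g+1}=2a_gb_g+\tfrac12b_g^2 .
\label{eq:ab}
\end{equation}
For the three branches at the origin, with $a=a_{L-1}$ and $b=b_{L-1}$, it gives
\begin{align}
[t^D]&=a^3+3a^2b+3ab^2\,\frac{1+t}2+b^3\,\frac{1+3t}4
\label{eq:three}\\
&=(a+b)^3-\tfrac34(1-t)\,b^2(2a+b).\notag
\end{align}
These polynomial identities hold for every complex $t$.

A branch has $M_g$ terms, where $M_0=1$ and $M_{g+1}=2M_g+2$, and the whole tree
has $3M_{L-1}+3$. Put $\Xi_g=e^{M_gy}(a_g+b_g)$ and $p_g=a_g/(a_g+b_g)$. The
latter is a well-defined rational function of $t$, since $a_g+b_g=1$ at $t=1$.
Then $p_0=0$, $\Xi_0=e^y$, and \eqref{eq:ab} and \eqref{eq:three} become the
following identities between rational functions of $e^y$:
\begin{align}
p_{g+1}&=\frac{p_g^2+\frac12e^{-2y}(1-p_g)^2}{1-\frac12(1-e^{-2y})(1-p_g)^2},
\label{eq:p}\\
\Xi_{g+1}&=\Xi_g^2\,e^{2y}\Bigl\{1-\tfrac12(1-e^{-2y})(1-p_g)^2\Bigr\},
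\label{eq:branch}\\
\Xi(y)&=\Xi_{L-1}^3\,e^{3y}
\Bigl\{1-\tfrac34(1-e^{-2y})(1-p_{L-1})^2(1+p_{L-1})\Bigr\}.
\label{eq:origin}
\end{align}
These are eqs.~(34)--(36) of \cite{OKN}, and (B) is proved.

\section{Results}

\subsection{Location of the zeros for the width-2 ladder}

Let $s=\sqrt{1+8t}$ with $\re s\ge0$. The characteristic equation of
\eqref{eq:rec} is $2\lambda^2=\lambda+t$, and its roots are
$\lambda_\pm=(1\pm s)/4$. For $s\ne0$ the initial values $F_0=F_1=1$ give
\begin{equation}
F_m=\frac{3+s}{2s}\left(\frac{1+s}4\right)^{m}
-\frac{3-s}{2s}\left(\frac{1-s}4\right)^{m}.
\label{eq:sol}
\end{equation}
If $\re s>0$, then $|3+s|>|3-s|$ and $|1+s|>|1-s|$, so $F_m\ne0$. At a zero we
must therefore have $\re s=0$. This means that $t=e^{-2y}$ is real and at most
$-1/8$, that is,
\begin{equation}
\im y\equiv\frac\pi2\pmod\pi,\qquad\re y\le\log2\sqrt2 .
\label{eq:line}
\end{equation}
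This proves the location of the RZs stated in (A), for every length. Their number
is read off from \eqref{eq:sol} in Appendix A.

\subsection{Thermodynamic limit}

For real $y$ we have $s>0$, and \eqref{eq:sol} gives
$F_m/\lambda_+^m\to(3+s)/(2s)>0$. With $N=2m$ and $M=3m-2$ in \eqref{eq:poly}, we
obtain
\begin{equation}
g(y)=\frac32\,y+\frac12\log\frac{1+\sqrt{1+8e^{-2y}}}4 .
\label{eq:g}
\end{equation}
This function is analytic on the real axis, which is the last assertion of (A).
As a check, $-g'(0)=-7/6$ is the known ground-state energy per spin \cite{Hida}.

\subsection{The Cayley tree with $c=3$}

The tree with $L$ generations has $m=3\cdot2^{L-1}$ boundary spins. We show that
its polynomial \eqref{eq:three} is $F_m$. For either root $\lambda=\lambda_\pm$
we have $\lambda^2=(\lambda+t)/2$, so \eqref{eq:ab} gives
\begin{equation}
a_{g+1}+b_{g+1}\lambda=(a_g+b_g\lambda)^2 .
\end{equation}
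Since $a_0+b_0\lambda=\lambda$, it follows that $a_g+b_g\lambda=\lambda^{2^g}$.
Cubing this at $g=L-1$ yields
\begin{equation}
\lambda_\pm^m=a^3+3a^2b\,\lambda_\pm+3ab^2\lambda_\pm^2+b^3\lambda_\pm^3 .
\end{equation}
By \eqref{eq:sol}, $F_r$ is a combination of $\lambda_+^r$ and $\lambda_-^r$ with
coefficients independent of $r$. Taking this combination, we find
\begin{equation}
F_m=a^3F_0+3a^2bF_1+3ab^2F_2+b^3F_3
\end{equation}
for $s\ne0$, and hence for all $t$ by continuity. As $F_2=(1+t)/2$ and
$F_3=(1+3t)/4$, the right-hand side is \eqref{eq:three}. This proves (C). In
particular, all RZs of this tree satisfy \eqref{eq:line}. The tree has $N=2m-2$
and $M=3m-3$, so its function $g(y)$ is also \eqref{eq:g}.

\section{Discussion}

\subsection{Comparison with the original proof}

OKN follow the weight $p_l$ of a vanishing effective coupling on the last rung.
Its recursion comes from a replica symmetric calculation, continued to complex
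$n$ by appeal to Carlson's theorem and then taken to zero temperature. They solve
this recursion, find imaginary roots of the denominator of $p_l$ by following two
phases, and discard the roots shared with the numerator. They next obtain the
number of zeros of $\Xi_l$ from the largest possible number of defects. A final
induction, which uses the agreement of the two counts, shows that $\Xi_l$ is that
denominator times a monomial.

Cases (i) and (ii) of sec.~2.2 make the effective coupling unnecessary: going
back two rungs at a frustrated plaquette closes the recursion on the moment
itself. No continuation in $n$ occurs, and there is no denominator to identify.
The inequality after \eqref{eq:sol} then excludes zeros everywhere off the
half-lines, so the location of the zeros does not depend on counting them.

\subsection{Relationship to other work}

The parity rule for plaquettes is due to Toulouse \cite{Toulouse}. Mean
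ground-state energies of strips were calculated in \cite{DVP,KNN}, and Hida
\cite{Hida} derived the width-2 value by decomposing the ladder into runs of
frustrated plaquettes. Section 2.2 is a recursive form of that picture, applied
to the whole distribution. Comparing the moduli of characteristic roots is the
usual way to find limits of zeros of recursively defined polynomials \cite{BKW}.
It works here at every finite length because the coefficients in \eqref{eq:sol}
are ordered in the same way as the roots.

The rule \eqref{eq:rule} is the zero-temperature cavity rule \cite{MP}, which OKN
also use for single samples. In phylogenetics its binary case is Fitch's
algorithm \cite{Fitch}. Indeed, on a tree the couplings can be gauged to $+1$,
and each boundary spin can be aligned with its field at no cost. Then $D$ is the
parsimony score of a uniformly random two-colouring of the leaves. Steel
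\cite{Steel} proved that, on any tree with $m$ leaves and all inner degrees equal
to 3, the number of colourings with score $d$, $1\le d\le m/2$, is
\[
\frac{2m-3d}{d}\binom{m-d-1}{d-1}2^d .
\]
The distribution found in sec.~3.3 is thus Steel's, and (C) reflects its
independence of the shape of the tree. Our two cases for the ladder likewise
parallel the reduction of a pair of sibling leaves, according to whether their
colours agree, which is familiar in that subject (see, e.g., \cite{Fischer}).

\section{Summary}

For the symmetric $\pm J$ model on an open width-2 ladder, the zero-temperature
moment is governed by the linear recursion \eqref{eq:rec}. The location and
number of the RZs and the analyticity of $g(y)$ follow from its solution
\eqref{eq:sol}. The tree recursion of OKN follows from the independence of the
branches, and for $c=3$ it produces the same polynomials as the ladder. We have
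not addressed their numerical findings on wider ladders, on zeros that approach
the real axis for other trees, or on the de Almeida--Thouless condition.

\appendix

\section{Number of replica zeros of the width-2 ladder}

We count the zeros by following a phase, as OKN do. Put $s=i\tan\theta$ with
$0<\theta<\pi/2$, so that $t=-1/(8\cos^2\theta)$. Equation \eqref{eq:sol} becomes
\begin{equation}
F_m=\frac{\im\{(3+i\tan\theta)\,e^{im\theta}\}}{(4\cos\theta)^m\tan\theta}.
\end{equation}
This vanishes when $\phi(\theta)=m\theta+\arctan(\frac13\tan\theta)$ is a
multiple of $\pi$. The function $\phi$ increases continuously from $0$ to
$(m+1)\pi/2$. Hence $\phi(\theta_j)=j\pi$ has one solution for each
$j=1,\dots,\lfloor m/2\rfloor$, and these solutions give distinct roots $t$. By
\eqref{eq:rec} the degree of $F_m$ is at most $\lfloor m/2\rfloor$, so there are
no other roots and all are simple. In the variable $x=e^y$ the RZs are
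\begin{equation}
x=\pm2\sqrt2\,i\cos\theta_j,\qquad j=1,\dots,\lfloor m/2\rfloor .
\end{equation}
Their number is $2\lfloor m/2\rfloor=2\lfloor(L+1)/2\rfloor$, which completes
(A).

\section{Recursion for general $c$ and $k$-spin interactions}

OKN also use their scheme for other coordination numbers $c$ and for $k$-spin
interactions. A new root $S$ then has $r$ interactions $-JSS_1\cdots S_{k-1}$,
each with the roots of its own $k-1$ independent branches. Here $r=c-1$ for a
branch and $r=c$ at the origin.

If one of these $k-1$ branches is free, the interaction can be satisfied at no
cost for either value of $S$. If all are pinned, it demands
$S=J\sigma_1\cdots\sigma_{k-1}$, and the other value costs exactly one, as in
sec.~2.3. Thus \eqref{eq:rule} holds with $i$ and $j$ counting interactions. With
$B=b_g^{k-1}$ and $A=(a_g+b_g)^{k-1}-B$, an interaction carries the weight $A$
for no demand and $B/2$ for each demand. Independence gives
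\begin{equation}
[t^D]=\sum_{\substack{i,j\ge0\\ i+j\le r}}\frac{r!}{i!\,j!\,(r-i-j)!}\,
A^{r-i-j}\left(\frac B2\right)^{i+j}t^{\min(i,j)}
\end{equation}
for every complex $t$. For $r=c-1$, the terms with $i=j$ sum to $a_{g+1}$ and the
others to $b_{g+1}$. For $r=c$ and $g=L-1$, the sum is $[t^D]$ for the whole
tree.

\end{document}
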